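# Analysis of variance without studentization: a randomization test robust to treatment effect heterogeneity in balanced experiments

Claude

*Autonomous unpublished manuscript*

## Summary

Fisher randomization tests for more than two treatments are usually protected against treatment effect heterogeneity by estimating the variance within each group. It is asked here whether the group means alone can give the same protection. Within the class of omnibus statistics that are seminorms of these means, one that controls the asymptotic type I error under Neyman's null hypothesis at every level is shown to exist if and only if the experiment is balanced and the number of treatments is even. The sum of the absolute deviations of the group means from their median is such a statistic. Up to scale, it is the only one that is symmetric in the treatments and also valid under the super population model. Its validity follows from a new comparison inequality for normal variables with unequal variances.

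*Some key words:* Behrens–Fisher problem; Fisher randomization test; Majorization; Mean deviation; One-way layout.

## 1. Introduction

The Fisher randomization test is exact when no unit responds to treatment (Fisher, 1935), but its behaviour when only the average effects vanish (Neyman, 1923) depends on the test statistic. For the one-way layout, Ding & Dasgupta (2018) showed that the $F$ statistic can reject too often under the latter hypothesis, and that a studentized statistic, $X^2$, corrects this in large samples. Wu & Ding (2021) extended the result to general contrasts, and Cohen & Fogarty (2022) repaired other statistics by prepivoting. Like their super population counterparts (Chung & Romano, 2013), these remedies estimate a separate variance for each treatment.

With two groups of equal size no remedy is needed. The difference in means gives an asymptotically valid test (Romano, 1990; Ding, 2017), which for binary outcomes is valid even in finite samples (Sudijono et al., 2026). Corollary 2 of Ding & Dasgupta (2018) suggests that balance might protect more treatments: under Neyman's null hypothesis, it makes the expected treatment mean square no larger than the expected residual mean square. Nevertheless the test based on $F$ can fail in balanced experiments (Wu & Ding, 2021, §4.2), as it does in the normal model (Box, 1954).

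We ask whether this failure is unavoidable with more than two treatments, or is a consequence of choosing $F$. The answer depends on parity. With an even number of equal groups, the statistic $L$ of §4 restores the protection at every significance level. With an odd number of groups, or with unequal groups, no unstudentized statistic does so. All proofs are in the Supplementary Material.

## 2. Completely randomized experiments and the two null hypotheses

Unit $i$ has fixed potential outcomes $Y_i(1),\ldots,Y_i(J)$ $(i=1,\ldots,N)$, where $J\ge2$. Let $\bar Y$ be the vector of their population means $\bar Y(j)$. Let $S_N$ be their covariance matrix with divisor $N-1$, and write $S^2(j)$ for its diagonal entries.

The units are divided uniformly at random into groups of sizes $N_1,\ldots,N_J$, and $Y_i^{\rm obs}=Y_i(j)$ is observed for the units in group $j$. Group $j$ has sample mean $\hat Y_j$ and sample variance $s_j^2$. Write $\hat Y=(\hat Y_1,\ldots,\hat Y_J)^{\rm T}$ and
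$$
{\rm SSTre}=\min_m\sum_jN_j(\hat Y_j-m)^2,\qquad {\rm MSRes}=\frac{\sum_j(N_j-1)s_j^2}{N-J}.
$$
The two statistics compared by Ding & Dasgupta (2018) are
$$
F=\frac{{\rm SSTre}/(J-1)}{{\rm MSRes}},\qquad X^2=\min_m\sum_j\frac{N_j(\hat Y_j-m)^2}{s_j^2}.
$$
The null hypotheses are
$$
H_0({\rm Fisher}):Y_i(1)=\cdots=Y_i(J)\ \text{ for all }i,\qquad H_0({\rm Neyman}):\bar Y(1)=\cdots=\bar Y(J).
$$

We hold $J$ fixed as $N\to\infty$ and assume the following throughout.

**Condition 1.** For each $j$, $N_j/N\to p_j>0$, both $\bar Y(j)$ and $S^2(j)$ converge to finite limits, and $\max_i|Y_i(j)-\bar Y(j)|=o(N^{1/2})$. Moreover, $\omega^2=\lim\sum_jp_jS^2(j)$ is positive.

Individual variances may tend to zero. We call the experiment balanced if $p_j=1/J$ for all $j$.

We also refer to the super population model. In it, the groups are independent random samples from $J$ fixed distributions with a common mean and finite variances, not all zero.

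## 3. The Fisher randomization test with an unstudentized statistic

The Fisher randomization test holds the observed outcomes fixed and recomputes the statistic for every assignment. Its $p$-value is the proportion of assignments giving a value at least as large as the observed one, and it rejects when this is at most $\alpha$. It is valid under $H_0({\rm Fisher})$ for any statistic and any $N$.

**Definition 1.** An unstudentized statistic has the form $T(\hat Y)$, where $T$ is a seminorm on $\mathbb R^J$ that vanishes exactly on the constant vectors. It is symmetric if $T$ is invariant under permutations of the coordinates.

Thus the acceptance regions are convex and two-sided, and the test responds to every departure from equal means. The range of the group means is an example. When $N_j/N=p_j$, so is $({\rm SSTre}/N)^{1/2}$, which gives the same test as $F$ because reassignment preserves the total sum of squares.

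**Definition 2.** For given $(p_1,\ldots,p_J)$, a statistic is valid at level $\alpha$ if its rejection probability has upper limit at most $\alpha$ along every sequence of populations satisfying Condition 1 and $H_0({\rm Neyman})$. Validity under the super population model is defined analogously.

A standard limiting argument reduces validity to a question about normal vectors. Let $t_\alpha$ be the upper $\alpha$ quantile of $T(U_0)$, where $U_0\sim\mathcal N\{0,{\rm diag}(1/p_j)\}$.

**Proposition 1.** *Under $H_0({\rm Neyman})$, if $S_N\to\Omega$, the rejection probability of the test using $T$ tends to ${\rm pr}\{T(U)>t_\alpha\}$, where*
$$
U\sim\mathcal N\left[0,\ \omega^{-2}\{{\rm diag}(\Omega_{jj}/p_j)-\Omega\}\right].\tag{1}
$$
*Every nonzero positive semidefinite $\Omega$ arises in this way. Under the super population model with variances $\Omega_{jj}$ and $\omega^2=\sum_jp_j\Omega_{jj}$, the same limit holds with the term $-\Omega$ deleted.*

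The critical value adapts to the pooled variance only. A valid statistic must therefore tolerate every division of that variance among the treatments.

## 4. A test statistic that controls type I error without studentization

Define
$$
L(x)=\min_m\sum_{j=1}^J|x_j-m|=\sum_{j=1}^J|x_j-{\rm median}(x)|.
$$
This is $J$ times the classical mean deviation from the median. We propose using $L(\hat Y)$ in the Fisher randomization test. For even $J$, $L(x)$ is the sum of the $J/2$ largest coordinates minus the sum of the others, so
$$
L(x)=\max\Big\{\epsilon^{\rm T}x:\ \epsilon\in\{-1,1\}^J,\ \textstyle\sum_j\epsilon_j=0\Big\}.\tag{2}
$$

Each contrast in (2) compares two halves of a balanced experiment, and so individually has the protection of the two-sample test. Unequal variances, however, change the dependence among these contrasts. The next theorem shows that the change can only make their maximum stochastically smaller.

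Let $Z=(Z_1,\ldots,Z_J)^{\rm T}$ be standard normal. Recall that a symmetric function is Schur-concave if it does not decrease when two arguments are moved towards each other with their sum fixed.

**Theorem 1.** *Let $J$ be even and $t>0$. Then*
$$
{\rm pr}\{L(v_1^{1/2}Z_1,\ldots,v_J^{1/2}Z_J)>t\}
$$
*is a Schur-concave function of $v\in[0,\infty)^J$. In particular, it is at most ${\rm pr}\{L(Z)>t\}$ whenever $\sum_jv_j\le J$.*

**Remark 1.** The corresponding result for the uncentred sum $\sum_jv_j^{1/2}|Z_j|$ is known for every $J$ (Hu & Lin, 2001; Yu, 2011, Corollary 2). There the summands are independent, so it suffices to treat two of them. That reduction is unavailable after centring at the median. Indeed, Theorem 3 below implies that Theorem 1 is false for odd $J$.

**Theorem 2.** *In a balanced experiment with an even number of treatments, $L$ is valid at every level $\alpha\in(0,1)$, both for finite populations and under the super population model.*

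No assumption is made on the variance ratios or on the correlations between potential outcomes. The same inequality gives simultaneous intervals based on the ordinary residual mean square. Let $\Lambda_J=L(Z_1,\ldots,Z_J)$, with upper $\alpha$ quantile $\ell_{J,\alpha}$.

**Corollary 1.** *In a balanced experiment with even $J$, whether or not either null hypothesis holds, the probability that*
$$
|c^{\rm T}(\hat Y-\bar Y)|\le \ell_{J,\alpha}\,(J\,{\rm MSRes}/N)^{1/2}\max_j|c_j|\quad\text{for all }c\text{ with }\textstyle\sum_jc_j=0
$$
*has lower limit at least $1-\alpha$.*

**Remark 2.** By the Cauchy–Schwarz inequality, $L(x)^2$ is the infimum of $\min_m\sum_j(x_j-m)^2/v_j$ over positive $v_j$ summing to one. With equal group sizes, $NL(\hat Y)^2/(J^2\,{\rm MSRes})$ is therefore the infimum of $X^2$ over all ways of dividing the residual sum of squares among the groups.

## 5. Necessity of balance and parity, and uniqueness of $L$

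Neither assumption of Theorem 2 can be removed by changing the statistic. Define $\alpha_3={\rm pr}(\chi_1^2>6)\approx0.014$, and $\alpha_J={\rm pr}(\chi^2_1>4J^3)$ for odd $J\ge5$.

**Theorem 3.** *(a) In an unbalanced experiment, for every $\varepsilon>0$, each unstudentized statistic is valid at no more than finitely many levels in $[\varepsilon,1)$.*

*(b) In a balanced experiment with odd $J$, no unstudentized statistic is valid at any level $\alpha<\alpha_J$.*

For example, none gives a valid test at the 1% level for three equal groups. Theorems 2 and 3 immediately give the following characterization.

**Corollary 2.** *An unstudentized statistic valid at all levels, or at all sufficiently small levels, exists if and only if the experiment is balanced and $J$ is even.*

When such a statistic exists, symmetry leaves almost no choice.

**Theorem 4.** *In a balanced experiment with even $J$, let $T$ be a symmetric unstudentized statistic that is valid along a sequence of levels tending to zero. Then, for some $\kappa>0$,*
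$$
L\le\kappa T\le\{J/(J-1)\}^{1/2}L.\tag{3}
$$
*If $T$ is valid along such a sequence under the super population model, then $\kappa T=L$.*

**Remark 3.** Divide the value of $T/L$ at $(1,0,\ldots,0)$ by its value at a sign vector in (2). The quotient is $(J-1)^{1/2}$ for ${\rm SSTre}^{1/2}$, $J/2$ for the range, and $2(1-1/J)$ for the sum of absolute deviations from the mean. All three violate (3) for $J\ge4$. Thus both the absolute values and the centring at the median matter.

**Remark 4.** Symmetry is needed in Theorem 4. If a normalized Hadamard matrix of order $J$ exists, the largest of its $J-1$ absolute contrasts is also valid. To see this, use the inequality of Šidák (1967) in place of Theorem 1. This statistic equals $L$ for $J=4$, but in general it depends on the labelling of the treatments.

At a fixed level, the obstruction for odd $J$ fades as $J$ increases, whereas the failure of $F$ does not.

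**Corollary 3.** *In a balanced experiment with odd $J$, the asymptotic type I error using $L$ is at most ${\rm pr}(\Lambda_{J+1}>\ell_{J,\alpha})$, and this bound tends to $\alpha$ as $J\to\infty$. With equal group sizes, the worst asymptotic type I error using $F$ has lower limit at least $1/2$ as $J\to\infty$.*

## 6. Numerical examples

The examples use equal group sizes and $\alpha=0.05$. All values are large-sample limits. For $J=4$, $\Lambda_4$ is twice the largest of three independent absolute standard normal variables, so $\ell_{4,0.05}=2z$ with $z=2.388$.

### 6.1. Type I error using $F$ and $L$

Suppose that only treatment 1 has positive limiting variance. By Proposition 1, the test using $F$ compares $J^{-1}(J-1)^2\chi_1^2$ with a quantile of $\chi^2_{J-1}$. Its type I errors are $0.062$, $0.103$, $0.148$ and $0.196$ for $J=4$, $6$, $10$ and $20$.

Those using $L$ are at most $0.05$, and the value for $J=4$ is $0.006$. Thus $L$ can be quite conservative when the variances differ greatly.

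### 6.2. Type I error using $X^2$ and $L$

The theory for $X^2$ needs every limiting variance to be positive, as Wu & Ding (2021) explicitly assume. To see why, take $J=4$ and
$$
Y_i(j)=j\{1(i=1)-N^{-1}\}+(-1)^iN^{-2}\quad(j=1,2,3),\qquad Y_i(4)=(-1)^i .
$$
Condition 1 and $H_0({\rm Neyman})$ hold.

At least two of the first three groups miss unit 1. Their means differ by at least $N^{-1}-2N^{-2}$, and their variances are at most $2N^{-4}$. Hence $X^2\ge N(N-2)^2/16$ whenever it is defined, which happens with probability tending to one.

The pooled outcomes are bounded and have limiting variance $1/4$, so the randomization distribution of $X^2$ still tends to $\chi_3^2$. The type I error using $X^2$ therefore tends to one. Theorem 2 shows that $L$ remains valid.

### 6.3. Power under additivity

Suppose that the effects are additive and that $(N/J)^{1/2}\bar Y/\omega$ tends to a vector $\mu$ whose coordinates sum to zero. The argument for Proposition 1 gives limiting power ${\rm pr}\{L(Z+\mu)>\ell_{J,\alpha}\}$.

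For $J=4$ the acceptance region is a three-dimensional cube for $L$, and a ball for $F$ or $X^2$. Each power function has the expansion $\alpha+\gamma|\mu|^2/2+O(|\mu|^4)$. Writing $\phi$ and $f_5$ for the standard normal and $\chi_5^2$ densities, we have
$$
\gamma_L=2z\phi(z)(0.95)^{2/3}=0.106,\qquad \gamma_F=\gamma_{X^2}=2f_5(7.815)=0.117 .
$$
The efficiency of $L$ against small effects is thus about $0.91$.

## 7. Discussion

For $J=2$, $L$ is the absolute difference in means, and Theorem 2 is the known result for two equal groups. Both $F$ and $L$ extend that test to several treatments, but only $L$ retains its robustness. For unbalanced experiments, Theorem 3 strengthens the case for studentization made by Ding & Dasgupta (2018), since it rules out a whole class of alternatives to $F$.

An odd number of treatments can be handled at the design stage. One may form $J+1$ equal groups and give the same treatment, such as the control, to two of them. Duplicating a column of potential outcomes preserves $H_0({\rm Neyman})$, so Theorem 2 applies to the $J+1$ group means.

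Some questions remain open. The constants $\alpha_J$ for $J\ge5$ are very small and have not been optimized, and we have not determined for which odd $J$ the statistic $L$ is valid at the 5% level. Nor do we know whether (3) can be improved for finite populations. Finally, our guarantees under $H_0({\rm Neyman})$ are asymptotic, and it would be useful to know whether the finite-sample theorem of Sudijono et al. (2026) extends to $L$.

---

# Supplementary Material

## S1. Proofs

We begin with two known results. Below, $\mathbf 1$ is the vector of ones and $|x|$ is the Euclidean norm.

**Lemma S1** (Li & Ding, 2017, Theorem 5 and Proposition 3). *Suppose that $S_N\to\Omega$ and that, for all $j$, $N_j/N\to p_j>0$ and $\max_i|Y_i(j)-\bar Y(j)|=o(N^{1/2})$. Then $N^{1/2}(\hat Y-\bar Y)$ converges in distribution to $\mathcal N\{0,{\rm diag}(\Omega_{jj}/p_j)-\Omega\}$, and $s_j^2\to\Omega_{jj}$ in probability.*

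**Lemma S2** (Anderson, 1955). *If $U$ and $U'$ are centred normal vectors and ${\rm cov}(U')-{\rm cov}(U)$ is positive semidefinite, then ${\rm pr}\{T(U)>t\}\le{\rm pr}\{T(U')>t\}$ for every seminorm $T$ and every $t$.*

By polar decomposition, a seminorm of a centred normal vector is the product of a chi variable and an independent nonnegative variable. It therefore has no atom in $(0,\infty)$. Since $T(U_0)>0$ almost surely, $\alpha\mapsto t_\alpha$ is a continuous decreasing bijection from $(0,1)$ onto $(0,\infty)$.

*Proof of Proposition 1.* Under $H_0({\rm Neyman})$, $\bar Y$ is a constant vector, so Lemma S1 gives $N^{1/2}T(\hat Y)\to\omega T(U)$ in distribution. It also gives ${\rm SSTre}=O_p(1)$ and ${\rm MSRes}\to\omega^2$ in probability. Hence the variance $s^2_{\rm obs}$ of all the observed outcomes tends to $\omega^2$ in probability. Their largest deviation from their mean is at most $2\max_{i,j}|Y_i(j)-\bar Y(j)|=o(N^{1/2})$.

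The randomization distribution is the sampling distribution for the population in which every potential outcome of unit $i$ equals $Y_i^{\rm obs}$. Any subsequence has a further subsequence along which $s^2_{\rm obs}\to\omega^2$ almost surely. Along it, Lemma S1 applies to this population, with limiting covariance $\omega^2\{{\rm diag}(1/p_j)-\mathbf 1\mathbf 1^{\rm T}\}$. Adding an independent normal multiple of $\mathbf 1$ turns the limit into $\omega U_0$ without changing $T$.

Thus the upper $\alpha$ quantile $c_N$ of the randomization distribution of $N^{1/2}T$ tends to $\omega t_\alpha$ in probability. The test rejects if $N^{1/2}T(\hat Y)>c_N$ and accepts if $N^{1/2}T(\hat Y)<c_N$. As $T(U)$ has no atom at $t_\alpha$, the first assertion follows.

To realize $\Omega=BB^{\rm T}$, give unit $i$ the vector of potential outcomes $B\epsilon_i$, with $\epsilon_i$ running cyclically through $\{-1,1\}^J$, and subtract the population means.

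Under the super population model, use the classical central limit theorem and law of large numbers for the observed statistics. Finite variances imply that the largest absolute observation is $o_p(N^{1/2})$, so the same subsequence argument gives the limit of the randomization distribution. ∎

The proof of Theorem 1 rests on a property of the lower median. Say that a nonnegative function $h$ on $\mathbb R\times(0,\infty)$ has property M if
$$
h(y',s)\ge h(y,s)\quad\text{whenever }|y'|\le y\text{ and }s>0 .
$$
This property is preserved by sums and by convolution in the second argument.

**Lemma S3.** *Let $X_1,\ldots,X_{2k}$ be independent centred normal variables with positive variances. Let $a$ be the $k$th smallest of them, and let $G=L(X_1,\ldots,X_{2k})$. Then $(a,G)$ has a joint density with property M.*

*Proof of Lemma S3.* Let $f_i$ be the density of $X_i$. For a pair $e=\{i,j\}$, let $I_e$ be the interval with endpoints $X_i$ and $X_j$. Its left endpoint $a_e$ and length $s_e$ have joint density
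$$
u_e(y,s)=f_i(y)f_j(y+s)+f_j(y)f_i(y+s).
$$
If $|y'|\le y$, then $|y'+s|\le y+s$. Each $f_i$ is even and decreasing on $[0,\infty)$, so $u_e$ has property M.

For fixed $y$, the subdensity of $s_e$ on the event $y\in I_e$ is
$$
w_e(y,s)=\int_{y-s}^{y}u_e(x,s)\,dx .
$$
The identity $u_e(-x-s,s)=u_e(x,s)$ shows that $w_e$ is even in $y$. It also shows that, for $y\ge0$,
$$
\partial w_e(y,s)/\partial y=u_e(y,s)-u_e(y-s,s)=u_e(y,s)-u_e(-y,s)\le0 .
$$
Hence $w_e$ has property M too.

Now consider a partition $\pi$ of $\{1,\ldots,2k\}$ into $k$ pairs. Almost surely there are no ties. The intervals $I_e$ $(e\in\pi)$ then have a common point exactly when each pair joins one of the $k$ smallest variables to one of the $k$ largest. There are $k!$ such partitions. For each of them, $\sum_{e\in\pi}s_e=G$, and exactly one left endpoint, namely $a$, belongs to all the intervals. Therefore, for any nonnegative measurable function $\xi$,
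$$
k!\,\xi(a,G)=\sum_\pi\sum_{e\in\pi}\xi\Big(a_e,\sum_{e'\in\pi}s_{e'}\Big)\prod_{e'\in\pi\setminus\{e\}}1(a_e\in I_{e'}),
$$
where the outer sum is over all partitions into pairs.

Within a fixed partition, different pairs are independent. Taking expectations shows that $(a,G)$ has density
$$
h(y,\cdot)=\frac1{k!}\sum_\pi\sum_{e\in\pi}u_e(y,\cdot)*w_{e_2}(y,\cdot)*\cdots*w_{e_k}(y,\cdot),
$$
where $e_2,\ldots,e_k$ are the other pairs of $\pi$ and $*$ denotes convolution on $(0,\infty)$. Every factor has property M, and hence so does $h$. ∎

*Proof of Theorem 1.* Write $X_j=v_j^{1/2}Z_j$. For $J=2$ the probability depends only on $v_1+v_2$, so let $J=2k+2\ge4$. Because $L(X)$ has no atom at $t$, the probability is continuous in $v$, and we may assume that all $v_j$ are positive. By symmetry, it suffices to fix $v_1+v_2$ and $v_3,\ldots,v_J$, and to show that ${\rm pr}\{L(X)\le t\}$ is nondecreasing in $\theta=v_1-v_2\ge0$.

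First, we separate the first two coordinates. Let $a\le b$ be the two middle values among $X_3,\ldots,X_J$, and put
$$
G=L(X_3,\ldots,X_J),\qquad D=X_1-X_2,\qquad V=X_1+X_2 .
$$
In (2), the maximum over $\epsilon_1\ne\epsilon_2$ is $G+|D|$. If $\epsilon_1=\epsilon_2=1$, only the $k-1$ largest remaining coordinates receive a plus sign, giving $G+V-2b$. If $\epsilon_1=\epsilon_2=-1$, the $k+1$ largest do, giving $G-V+2a$. With $r=t-G$, the event $L(X)\le t$ is therefore
$$
|D|\le r,\qquad 2a-r\le V\le 2b+r .
$$
When $r\ge0$, the events $V<2a-r$ and $V>2b+r$ are disjoint. The map $X\mapsto-X$ exchanges them and preserves $|D|$ and $r$. Thus
$$
{\rm pr}\{L(X)\le t\}={\rm pr}(|D|\le r)-2\,{\rm pr}(|D|\le r,\ V<2a-r).\tag{S1}
$$

Second, we differentiate in $\theta$. The pair $(D,V)$ is independent of $(a,G)$ and is centred normal, with both variances equal to $v_1+v_2$ and covariance $\theta$. In particular, the first term of (S1) does not depend on $\theta$.

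Let $\varphi_\theta$ be the density of $(D,V)$. The derivative of a bivariate normal distribution function with respect to the covariance is its density (Plackett, 1954). For fixed $r\ge0$ and $z$, this gives
$$
\frac{\partial}{\partial\theta}{\rm pr}(|D|\le r,\ V<z)=\varphi_\theta(r,z)-\varphi_\theta(-r,z)\equiv\psi(r,z).
$$
The function $\psi$ is odd in $z$ and nonnegative when $r,z,\theta\ge0$. It is bounded locally uniformly in $\theta$, so we may differentiate under the expectation over $(a,G)$.

Finally, let $h$ be the density in Lemma S3, and write $r=t-g$ inside the integrals. Substituting $z=2y-r$ and using the oddness of $\psi$, we obtain
$$
\begin{aligned}
\frac{\partial}{\partial\theta}{\rm pr}\{L(X)\le t\}
&=-2\int_0^t\int_{-\infty}^{\infty}\psi(r,2y-r)\,h(y,g)\,dy\,dg\\
&=\int_0^t\int_0^\infty\psi(r,z)\Big\{h\Big(\frac{r-z}2,g\Big)-h\Big(\frac{r+z}2,g\Big)\Big\}\,dz\,dg .
\end{aligned}
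$$
Since $|r-z|\le r+z$, property M makes the integrand nonnegative. This proves Schur-concavity. The last assertion follows by equalizing the variances and then increasing their common value to one. ∎

*Proof of Theorem 2.* The matrices $S_N$ are bounded, so it suffices to consider subsequences along which $S_N\to\Omega$. Put $v_j=\Omega_{jj}/\omega^2$. Balance gives $\sum_jv_j=J$ and $t_\alpha=J^{1/2}\ell_{J,\alpha}$, and (1) becomes
$$
{\rm cov}(J^{-1/2}U)={\rm diag}(v_j)-\Omega/(J\omega^2).\tag{S2}
$$
By Lemma S2 and Theorem 1,
$$
{\rm pr}\{L(U)>t_\alpha\}\le{\rm pr}\{L(v_1^{1/2}Z_1,\ldots,v_J^{1/2}Z_J)>\ell_{J,\alpha}\}\le\alpha.\tag{S3}
$$
Proposition 1 completes the proof. Under the super population model, the first inequality in (S3) is an equality. ∎

*Proof of Corollary 1.* Along subsequences with $S_N\to\Omega$, Lemma S1 gives $(N/{\rm MSRes})^{1/2}(\hat Y-\bar Y)\to U$ in distribution, without any null hypothesis. If $\sum_jc_j=0$, then $c^{\rm T}x=\sum_jc_j(x_j-m)$ for every $m$, so
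$$
|c^{\rm T}x|\le L(x)\max_j|c_j|.\tag{S4}
$$
The result follows from (S3) and (S4). ∎

*Proof of Theorem 3.* We perturb an additive population. Let $q=(p_1^{1/2},\ldots,p_J^{1/2})^{\rm T}$, let $H$ be its orthogonal complement, and let $P=I-qq^{\rm T}$. Put $d=J-1$, and let $\zeta$ be standard normal on $H$, with density $\phi_H$. The formula $\|x\|_T=T\{{\rm diag}(q)^{-1}x\}$ defines a norm on $H$.

For a vector $\delta$ with $\sum_jp_j\delta_j=0$, take $\Omega=\sigma\sigma^{\rm T}$ with $\sigma=\mathbf 1+\eta\delta$. Then $\omega^2=1+\eta^2\beta$, where $\beta=\sum_jp_j\delta_j^2$. By (1), ${\rm diag}(q)U$ has the distribution of ${\rm diag}(\sigma)\zeta/\omega$. Projection by $P$ changes $U$ only by a constant vector. Hence $T(U)$ has the distribution of $\|\zeta_\eta\|_T$, where
$$
\zeta_\eta=(1+\eta^2\beta)^{-1/2}(I+\eta A)\zeta,\qquad A=P\,{\rm diag}(\delta)P,
$$
and $A$ is regarded as an operator on $H$.

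The limiting rejection probability $R(\eta)={\rm pr}(\|\zeta_\eta\|_T>t_\alpha)$ satisfies $R(0)=\alpha$. Validity at level $\alpha$ therefore requires
$$
R'(0)=0,\qquad R''(0)\le0\qquad\text{for every such }\delta.\tag{S5}
$$
The log density ratio of $\zeta_\eta$ to $\zeta$ is
$$
\tfrac12|x|^2-\tfrac12(1+\eta^2\beta)|(I+\eta A)^{-1}x|^2-\log\det(I+\eta A)+\tfrac d2\log(1+\eta^2\beta).
$$
Its first two derivatives at $\eta=0$ are
$$
l_1(x)=x^{\rm T}Ax-{\rm tr}\,A,\qquad l_2(x)=-3x^{\rm T}A^2x-\beta|x|^2+{\rm tr}\,A^2+d\beta .
$$
For small $\eta$, the derivatives of the density are dominated by a polynomial times $e^{-|x|^2/4}$. Thus $R'(0)$ and $R''(0)$ are the integrals of $l_1\phi_H$ and $(l_1^2+l_2)\phi_H$ over the rejection region.

(a) Choose $k$ with $p_k\ne1/J$, and let $\delta_j=1(j=k)-p_k$. Then
$$
{\rm tr}\,A=\sum_j(1-p_j)\delta_j=1-Jp_k\ne0 .
$$
Since $l_1\phi_H$ integrates to zero over $H$, rescaling the acceptance region gives $R'(0)=-t_\alpha^{\,d}\,\Psi(t_\alpha)$, where
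$$
\Psi(t)=\int_{\|x\|_T\le1}(t^2x^{\rm T}Ax-{\rm tr}\,A)\,\phi_H(tx)\,dx .
$$
The domain of integration is compact, so $\Psi$ is an entire function of $t$. Also $\Psi(0)\ne0$. It therefore has finitely many zeros in $[0,t_\varepsilon]$, and (S5) proves (a).

(b) Now $H$ consists of the vectors with coordinate sum zero, and ${\rm tr}\,A=0$. Let $\delta$ run through an orthonormal basis of $H$, so that $\beta=1/J$ and $\sum_\delta\delta\delta^{\rm T}=P$. For $x\in H$,
$$
\sum_\delta(x^{\rm T}Ax)^2=\sum_\delta\Big(\sum_j\delta_jx_j^2\Big)^2=\sum_jx_j^4-|x|^4/J .
$$
The matrix $\sum_\delta{\rm diag}(\delta)P\,{\rm diag}(\delta)$ is the entrywise square of $P$, namely $(1-2/J)I+J^{-2}\mathbf 1\mathbf 1^{\rm T}$. Hence $\sum_\delta A^2=(1-2/J)I$ on $H$. It follows that $\sum_\delta R''(0)=E\{Q(\zeta)1(\|\zeta\|_T>t_\alpha)\}$, where
$$
Q(x)=\sum_jx_j^4-\frac{|x|^4}J-\frac{4J-7}J|x|^2+\frac{(J-1)(2J-3)}J .
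$$
We show that this expectation is positive when $\alpha<\alpha_J$, contradicting (S5).

Let $\rho$ be the radius of the largest centred ball in the acceptance region. That region is symmetric and convex, so the supporting hyperplanes at a nearest boundary point and its negative enclose it in a slab of half-width $\rho$. Thus $\alpha\ge{\rm pr}(\chi_1^2>\rho^2)$. If $\alpha<\alpha_J$, then $\rho^2>4J^3$ for $J\ge5$, and $\rho^2>6$ for $J=3$.

Take $x\in H$ with $|x|^2=J$, and choose $\epsilon_j\in\{-1,1\}$ with $\epsilon_jx_j=|x_j|$. Because $J$ is odd,
$$
1\le\Big|\sum_j(\epsilon_j-x_j)\Big|\le\sum_j\big|1-|x_j|\big|\le\sum_j|1-x_j^2|\le\Big\{J\Big(\sum_jx_j^4-J\Big)\Big\}^{1/2}.
$$
By homogeneity, $\sum_jx_j^4-|x|^4/J\ge|x|^4/J^3$ throughout $H$. Hence $Q(x)>0$ whenever $|x|^2>4J^3$, which settles $J\ge5$.

For $J=3$ we have $\sum_jx_j^4=|x|^4/2$ on $H$. Thus $Q(\zeta)=\tfrac23(u^2-5u+3)$, where $u=|\zeta|^2/2$ is standard exponential and independent of the direction of $\zeta$. In each direction the rejection region is $u>u_0$ for some $u_0>3$, and
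$$
\int_{u_0}^\infty(u^2-5u+3)e^{-u}\,du=u_0(u_0-3)e^{-u_0}>0 .
$$
This proves (b). ∎

*Proof of Theorem 4.* Let $C=\{c:c^{\rm T}x\le T(x)\text{ for all }x\}$, so that $T(x)=\max_{c\in C}c^{\rm T}x$. This set is compact and invariant under permutations, and each of its elements has coordinate sum zero. Rescale $T$ so that $\max_{c\in C}|c|^2=J$. Then $T(Z)\le J^{1/2}|Z|$.

Let $\Sigma$ be a covariance matrix of the form (S2). If $c^{\rm T}\Sigma c>J$ for some $c\in C$, comparison of the exponential rates of the tails gives, for all large $t$,
$$
{\rm pr}\{T(J^{-1/2}U)>t\}\ge{\rm pr}(J^{-1/2}c^{\rm T}U>t)>{\rm pr}(J^{1/2}|Z|>t)\ge{\rm pr}\{T(Z)>t\}.
$$
By Proposition 1, $T$ would then be invalid at all sufficiently small levels. Hence $c^{\rm T}\Sigma c\le J$. Taking $\Omega=\sigma\sigma^{\rm T}$, for which $\omega^2=|\sigma|^2/J$, yields
$$
\sum_j(1-c_j^2)\sigma_j^2+J^{-1}\Big(\sum_jc_j\sigma_j\Big)^2\ge0\qquad(c\in C,\ \sigma\in\mathbb R^J).\tag{S6}
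$$

Choose $c^*\in C$ with $|c^*|^2=J$. For $c=c^*$, the nonnegative quadratic form in (S6) vanishes at $\sigma=\mathbf 1$, so its matrix annihilates $\mathbf 1$. This says that $c_j^{*2}=1$ for every $j$. Thus $c^*$ is one of the sign vectors in (2). By symmetry $C$ contains all of them, and so $T\ge L$.

Taking $\sigma$ to be a coordinate vector in (S6) gives $c_j^2\le J/(J-1)$ for all $c\in C$. By (S4), $T\le\{J/(J-1)\}^{1/2}L$.

Under the super population model, the second term in (S6) is absent. The same argument then gives $T\ge L$ and $c_j^2\le1$, so $T=L$. ∎

*Proof of Corollary 3.* Appending a coordinate cannot decrease $L$. After the first inequality in (S3), which holds for all $J$, append a coordinate equal to zero. Theorem 1 with variances $(v_1,\ldots,v_J,0)$ then gives the stated bound.

Let $m$ be the median of $Z_1,\ldots,Z_J$. Since $m=O_p(J^{-1/2})$, convexity gives
$$
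0\le\sum_{j=1}^J|Z_j|-\Lambda_J\le m\sum_{j=1}^J{\rm sign}(Z_j)=O_p(1).
$$
Both $\Lambda_J$ and $\Lambda_{J+1}$ are therefore $\sum_{j=1}^J|Z_j|+O_p(1)$. By the central limit theorem they have the same normal limit under the same standardization, and the bound tends to $\alpha$.

For $F$, let $\Omega$ be diagonal, with $k=\lfloor J^{1/2}\rfloor$ diagonal entries equal to one and the others zero. By (S2), $J^{-1/2}U$ has $k$ independent coordinates of variance $(J-1)/k$. Its sum of squares about the mean is at least that of these $k$ coordinates about their own mean, which has the distribution of $(J-1)\chi^2_{k-1}/k$.

The critical value is the upper $\alpha$ quantile of $\chi^2_{J-1}$, which is $(J-1)\{1+O(J^{-1/2})\}$. The limiting rejection probability is thus at least ${\rm pr}\{\chi^2_{k-1}>k+O(1)\}$, and this tends to $1/2$. ∎
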